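# The Clique Number Governs the Approximation Ratio of Natural Policy Gradient with Bayesian Network Policies

Claude

*Autonomous unpublished manuscript*

**Keywords:** natural policy gradient, Bayesian network, approximation ratio, clique number

## Summary

A Bayesian network (BN) policy lets each agent condition on the actions of its parents in a directed acyclic graph (DAG). Natural policy gradient (NPG) can end at a poor equilibrium when the DAG is empty, and it has optimality guarantees when the DAG is complete. We ask what fraction of the optimal value the DAGs in between can guarantee. The answer is set by the size of the largest clique. The remaining edges cannot improve the exponent of the guarantee, and they can worsen it.

## Contribution(s)

1. For $n$ agents with $m$ actions each, a DAG with clique number $\omega$ guarantees at most a fraction $O_n(m^{\omega-n})$ of the optimum per time step, for any step sizes. For large $m$, the obstruction survives small perturbations of the rewards and the initialization.
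   **Context:** Known optimality guarantees need a complete DAG (Chen et al., 2026b) or a decomposable value function (Ding et al., 2025; Chen et al., 2026a).
2. After deleting the edges outside a largest clique, BN-NPG matches this exponent in every cooperative Markov game, with a last-iterate error of $O(1/K)$.
   **Context:** Earlier $O(1/K)$ bounds for incomplete DAGs concern the Nash gap and use advantage-gap and exploration conditions (Sun et al., 2023; Chen et al., 2026b). We use neither.
3. In one-step games, the best ratio among DAGs of maximum in-degree $\kappa$ is $m^{\kappa+1-n}$, up to a factor $1+\eta$ for step size $\eta$.
   **Context:** We know of no earlier sharp trade-off between in-degree and the value reached by NPG.
4. Adding $\omega-1$ edges to a DAG can lower the ratio of BN-NPG by a factor $m^{\omega-2-o(1)}$.
   **Context:** Adding edges always enlarges the policy class, so this loss comes from the learning dynamics.

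## Abstract

We study the worst-case fraction of the optimal value that natural policy gradient reaches from the uniform policy when the joint policy is a Bayesian network. Consider cooperative games with $n$ agents, $m$ actions per agent and $H$ steps, and a DAG with clique number $\omega$. We prove that the best guarantee available from this DAG and its subgraphs is $m^{-(n-\omega)H+o(1)}$ as $m\to\infty$. The upper bound comes from a reward whose mean is the clique polynomial of the DAG, and a second construction makes it stable under perturbation. The lower bound holds at every iteration with an $O(1/K)$ error. For one-step games we also identify an essentially optimal DAG for each in-degree budget, and show that extra edges can cancel almost all the benefit of a large clique.

## 1 Introduction

In cooperative Markov games, and more generally in Markov potential games (MPGs), independent natural policy gradient (NPG) approaches Nash policies (Zhang et al., 2022; Sun et al., 2023). Such policies can have low value. Bayesian network (BN) policies address this by letting each agent see the actions of its parents in a DAG. Chen et al. (2026b) analyze NPG for these policies. Under advantage-gap and exploration conditions, they bound the Nash gap for every DAG and the optimality gap for the complete DAG.

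The policy class grows gradually as edges are added. *How does the guarantee on the value grow?* One might expect it to follow the number of edges, or the in-degree, which controls the size of the policy tables. Every BN class contains an optimal deterministic policy, so the question concerns optimization alone.

We show that the relevant parameter is the clique number $\omega$, the size of the largest group in which every agent sees all earlier members. In a one-step game, uniformly random play earns at least a fraction $m^{-n}$ of the optimum. A DAG can multiply this worst-case guarantee by about $m^\omega$, and no more. For example, a two-layer DAG with $n^2/4$ edges guarantees essentially no more than a star. Removing one edge from the complete DAG already lowers the guarantee to at most $1/m$.

## 2 Related work

**Optimality of action-dependent policies.** Single-agent NPG is globally optimal (Agarwal et al., 2021). Fully autoregressive multi-agent policies have analogous guarantees (Ye et al., 2023; Zhao et al., 2023; Chen & Zhang, 2023; Chen et al., 2026b). For sparse DAGs, Ding et al. (2025) prove optimality when the DAG is matched to a coordination graph, and Chen et al. (2026a) treat fully correlated subteams under a decomposability condition. Liu et al. (2026) show that action dependence improves linear quadratic control and leave the size of the improvement open. We allow an arbitrary DAG and arbitrary rewards in finite games.

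**Limited information and graph parameters.** The closest analogue is distributed greedy submodular maximization on a DAG. There, Gharesifard & Smith (2017) bound the ratio from below using the clique number and from above using the chromatic number; see also Grimsman et al. (2018). Our elementary coloring bound parallels theirs. Our main upper bound replaces the chromatic number by the clique number.

**Techniques.** Our hard games are forms of relative overgeneralization, in which averaging over teammates hides a good joint action (Claus & Boutilier, 1998; Panait et al., 2006). The extremal problem behind Theorem 1 is a graph version of maximizing the probability that $k$-wise independent bits all equal one (Peled et al., 2011). Lemma 1 uses nonnegativity in the spirit of Baum & Eagon (1967), whose inequality Palaiopanos et al. (2017) applied to multiplicative weights. Lemma 6 is the standard Hedge estimate (Freund & Schapire, 1997). The sweep in Proposition 1 is a softmax form of single policy updating (Lauritzen & Nilsson, 2001).

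## 3 Preliminaries

A cooperative Markov game has $n\ge2$ agents, a finite state space with initial state $s_0$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, and a common reward $\phi(s,a)\in[0,1]$. Each agent chooses from $\{0,\dots,m-1\}$, where $m\ge2$. We write $\Phi^\pi(s)$ and $Q^\pi(s,a)$ for the discounted value and action value, and $\Phi^*(s)$ for the optimal value.

In an MPG for BN policies, each agent's advantage equals that of the potential (Chen et al., 2026b, Lemma 4). Our results therefore also apply to the potential of an MPG, scaled to $[0,1]$.

**Definition 1** ($H$-step game)**.** A game is an *$H$-step game* if every possible trajectory from $s_0$ has zero reward at all times $t\ge H$.

In a one-step game $Q^\pi(s_0,a)=\phi(s_0,a)$, and we omit the state.

**Bayesian network policy.** Let $G$ be a DAG on $[n]$, numbered in topological order. Let $\mathcal P^i$ be the parents of $i$, and let $\mathcal F^i:=\mathcal P^i\cup\{i\}$. A tabular softmax BN policy is
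$$\pi(a|s)=\prod_i\pi_i(a_i|s,a_{\mathcal P^i}),\qquad \pi_i(a_i|s,a_{\mathcal P^i})\propto\exp\theta_i(s,a_{\mathcal F^i}).$$
For iterates $\pi^k$ and $S\subseteq[n]$, put $Q^k(s,a_S):=\mathbb E_{a\sim\pi^k(\cdot|s)}[Q^{\pi^k}(s,a)\mid a_S]$ and $\Phi^k:=\Phi^{\pi^k}$. BN-NPG is
$$\theta_i^{k+1}(s,a_{\mathcal F^i})=\theta_i^k(s,a_{\mathcal F^i})+\eta\,Q^k(s,a_{\mathcal F^i}),\qquad\theta^0=0.\tag{1}$$
This is update (4) of Chen et al. (2026b), with $1/(1-\gamma)$ absorbed into $\eta>0$. Their baseline $Q^k(s,a_{\mathcal P^i})$ cancels in the softmax. A *schedule* replaces $\eta$ by arbitrary numbers $\eta_i^k\ge0$.

**Definition 2** (Approximation ratio)**.** For fixed $m$, $\gamma$ and step sizes,
$$R_H(G):=\inf\ \liminf_{k\to\infty}\frac{\Phi^k(s_0)}{\Phi^*(s_0)},$$
where the infimum is over $H$-step games with $\Phi^*(s_0)>0$.

**Notations.** Cliques and colorings refer to the undirected graph underlying $G$. Let $\omega(S)$ be the size of a largest clique in $S\subseteq[n]$, and put $d(S):=|S|-\omega(S)$ and $\omega:=\omega([n])$. Let $\chi$ be the chromatic number. The *clique polynomial* is $Z_G(z):=\sum_Cz^{|C|}$, summed over all cliques, including the empty one. For $z\ge1$,
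$$Z_G(z)\le z^\omega\sum_{j\le\omega}\binom nj\le(en/\omega)^\omega z^\omega.\tag{2}$$

## 4 Upper bounds on the approximation ratio of tabular BN-NPG

Suppose that, under the uniform policy, every agent is indifferent among its actions whatever its parents play. Then the policy never moves. We therefore look for a nonnegative reward with this property whose maximum is far above its mean.

Lemma 2 in Appendix B starts from a reward concentrated on one joint action and removes the part that each agent can detect. Restoring nonnegativity requires an extra reward on that agent's parents, and this reward must be concealed in turn. The recursion passes from a set $S$ to the sets $S\cap\mathcal P^i$ with $i\in S$, so its branches are exactly the cliques of $G$. Appendix A works through a three-agent chain.

**Theorem 1** (Clique polynomial bound)**.** *For every DAG, every $m\ge2$, every $H\ge1$ and every schedule,*
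$$R_H(G)\le\left(\frac{\min\{Z_G(m-1),\,m^\chi\}}{m^n}\right)^H\le\Big((en/\omega)^\omega\,m^{\omega-n}\Big)^H.$$
*The bound is witnessed by a game in which all advantages of the uniform policy vanish.*

In this game the uniform policy is an exact Nash policy in which every action has probability $1/m$. It is also a fixed point of softmax policy gradient and of the log-barrier update of Chen et al. (2026b). Since $m^n=\sum_{S\subseteq[n]}(m-1)^{|S|}$, the first bound is below one for every incomplete DAG. Their transfer from Nash to optimality thus extends to no other DAG without conditions on the game.

**Remark 4.1** (Dense DAGs)**.** A triangle-free DAG has ratio $R_1(G)=O_n(m^{2-n})$, whatever its in-degree or chromatic number. If each edge of the complete DAG is kept independently with a fixed probability $p<1$, then $\omega=O(\log n)$ with high probability. For binary actions this gives $R_1(G)\le2^{-n+O(\log^2n)}$, even when $p=0.99$.

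### 4.1 From a stationary point to a stable trap

The game in Theorem 1 relies on exact ties, which a small perturbation could break. We next obtain the same exponent with strict preferences. Let $T(a):=\{i:a_i=0\}$ and $M:=(m-1)/(32n^3)$, and define
$$h(T):=M^{d(T)}\Big(1-\frac{|T|^2}{2n^2}\Big),\qquad\phi(a):=M^{\omega-n}h(T(a)).\tag{3}$$

If $B\subseteq\mathcal P^i$, then $i$ extends every clique of $B$, so $d(B\cup\{i\})=d(B)$. Judging only by the zeros that it sees, an agent therefore loses by playing zero. The difficulty is that, as the policy changes, visible zeros might become evidence of hidden ones. Lemmas 4 and 5 rule this out by showing that each agent avoids zero more strongly when it sees more zeros.

**Theorem 2** (Stable trap)**.** *Let $G$ be any DAG and let $m>32n^3$. In the one-step game (3), every schedule satisfies*
$$\Phi^k\le3\left(\frac{32n^3}{m-1}\right)^{n-\omega}\Phi^*\qquad\text{for all }k\ge0.$$
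*For each constant step size $\eta>0$, the same inequality holds for all rewards and initial logits in a neighborhood of $(\phi,0)$.*

## 5 Attaining the clique exponent

The lower bounds use monotonic improvement, which holds for a step size independent of $n$, $m$ and $G$.

**Lemma 1.** If $\eta\le1-\gamma$, then $\Phi^{k+1}(s)\ge\Phi^k(s)$ for every DAG, state and iteration.

Call $G$ a *subteam DAG* if it is a disjoint union of complete DAGs. Every DAG contains a subteam DAG with the same clique number: keep a largest clique and isolate the other agents.

In a subteam DAG, a joint action of a subteam loses probability at a rate of at most about the current value. While that value is small, the other subteams therefore keep exploring. This gives the largest subteam time to find a good joint action (Lemma 7).

**Theorem 3** (Guarantee for subteam DAGs)**.** *Let $G$ be a subteam DAG, and let*
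$$\eta\le\frac{1-\gamma}{5n^2\ln m},\qquad\beta:=\frac{m^{\omega-n}}{250\,n^2\ln m}.$$
*In every cooperative Markov game, for all states $s$ and all $K\ge1$,*
$$\Phi^K(s)\ge\max_\pi\mathbb E^\pi_s\Big[\sum_{t\ge0}\beta^{t+1}\gamma^t\phi(s_t,a_t)\Big]-\frac1{n\eta K},$$
*where the trajectory starts at $s$. In an $H$-step game, it follows that $\Phi^K(s_0)\ge\beta^H\Phi^*(s_0)-1/(n\eta K)$.*

Deleting edges cannot increase $Z_G(m-1)$. Theorems 1 and 3 therefore answer the question of the introduction.

**Corollary 1.** For every DAG $G$, with $\eta$ as in Theorem 3,
$$\left(\frac{m^{\omega-n}}{250\,n^2\ln m}\right)^H\le\max_{G'\subseteq G}R_H(G')\le\Big((en/\omega)^\omega\,m^{\omega-n}\Big)^H,$$
where $G'$ ranges over the DAGs obtained by deleting edges. For fixed $n$ and $H$, both sides are $m^{-(n-\omega)H+o(1)}$.

### 5.1 Exact ratios in one-step games

In a one-step game, a suitable schedule removes both the logarithm and the need to delete edges.

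**Proposition 1.** Let $C=\{i_1<\dots<i_c\}$ be a clique of any DAG. In a one-step game, update only $i_c$, then only $i_{c-1}$, and so on, once each with step size $\tau$. Then
$$\Phi^c\ge\max_{a_C}\mathbb E_{\rm unif}[\phi\mid a_C]-\frac{c\ln m}\tau\ge m^{c-n}\Phi^*-\frac{c\ln m}\tau.$$

Hence, over one-step games with $\Phi^*=1$, the supremum over schedules of the worst-case ratio is $\Theta_n(m^{\omega-n})$ for every DAG. It equals $m^{\omega-n}$ whenever $\chi=\omega$.

**Remark 5.1** (Local rewards)**.** Suppose $\phi=\sum_{S\in\mathcal H}\phi_S(a_S)$ with each $\phi_S\ge0$, and let $D:=\max_{S\in\mathcal H}d(S)$. Some term has maximum at least $\Phi^*/|\mathcal H|$. As $\tau\to\infty$, the best of $|\mathcal H|$ separate sweeps, one along a largest clique of each $S$, therefore has ratio at least $m^{-D}/|\mathcal H|$. Conversely, for $S$ attaining $D$, the reward $f_S$ of Lemma 2 has ratio at most $2^{|S|}m^{-D}$. The exponent for this class of games is thus $D$.

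We can also optimize the DAG under an in-degree budget. For $0\le\kappa<n$, the *leader DAG* $L_\kappa$ has $\mathcal P^i=\{1,\dots,\min(i-1,\kappa)\}$.

**Theorem 4** (Optimal in-degree trade-off)**.** *Let $\eta\le1-\gamma$. Every DAG $G$ with maximum in-degree at most $\kappa$ satisfies*
$$\frac{m^{1-n}}{1+\eta}\le R_1(G)\le m^{\kappa+1-n},\qquad\text{while}\qquad R_1(L_\kappa)\ge\frac{m^{\kappa+1-n}}{1+\eta}.$$

### 5.2 Additional edges can lower the ratio

With a common step size, the maximum over subgraphs in Corollary 1 is necessary. An agent with many mutually nonadjacent parents can be led to abandon the optimal action before the clique has found it.

**Theorem 5.** *Let $\omega\ge3$, $n=2\omega$, $m\ge5$, and let $\eta$ be as in Theorem 3. Let $G_0$ consist of a complete DAG on $\{1,\dots,\omega\}$ and $\omega$ isolated agents. Obtain $G_1$ by adding the edges $u\to n$ for $\omega<u<n$. Then*
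$$R_1(G_0)\ge\frac{m^{\omega-n}}{250\,n^2\ln m},\qquad R_1(G_1)\le9\left(\frac2{m-1}\right)^{n-2}.$$

The two DAGs have the same clique number and the same maximum in-degree.

## 6 Conclusion

The best worst-case guarantee that BN-NPG can draw from a DAG has exponent $n-\omega$ per time step. Without structure in the rewards, edges improve this exponent only by enlarging the largest clique.

Our results concern exact gradients and uniform initialization, apart from the small perturbations allowed in Theorem 2. For an arbitrary DAG with no edges deleted and a common step size, we place the one-step exponent between $n-\omega$ and $n-1$ but do not determine it. Theorem 5 shows that it can exceed $n-\omega$.

# Supplementary Materials

## A Worked Example: A Concealed Optimum for $n=3$

Take the chain $1\to2\to3$, and put $x_i:=m\mathbb 1[a_i=0]-1$. Under the uniform policy, the $x_i$ are independent with mean zero. The recursion of Lemma 2 gives
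$$f=m(2m-1)+x_1(1+x_2)x_3\ge0.$$
No set $\mathcal F^i$ contains both 1 and 3, so the second term averages to zero given any $a_{\mathcal F^i}$. Every agent is therefore indifferent. The maximum of $f$ is $f(0,0,0)=m^3$, whereas its mean is
$$m(2m-1)=1+3(m-1)+2(m-1)^2.$$
The coefficients count the empty clique, the three vertices and the two edges.

## B Proofs of the Upper Bounds

### B.1 Lemma 2

In Sections B.1 and B.3, expectations are under the uniform distribution. Define $D_if:=\mathbb E[f|a_{\mathcal F^i}]-\mathbb E[f|a_{\mathcal P^i}]$, and call $f$ *balanced* if $D_if=0$ for all $i$. With $x_i$ as in Appendix A, put
$$\delta_S:=\prod_{i\in S}(1+x_i)=m^{|S|}\mathbb 1[a_S=0].$$

**Lemma 2** (Balanced majorant)**.** For each $S\subseteq[n]$, there is a balanced function $f_S\ge\delta_S$ that depends only on $a_S$ and has mean $Z_{G[S]}(m-1)$.

*Proof.* Set $f_\emptyset:=1$ and define recursively
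$$f_S:=\delta_S+\sum_{i\in S}\big[(m-1)f_{S\cap\mathcal P^i}-x_i\,\delta_{S\cap\mathcal P^i}\big].$$
Each $S\cap\mathcal P^i$ is a proper subset of $S$, so we may argue by induction on $|S|$. The function $f_S$ depends only on $a_S$. Since $x_i\le m-1$, each bracket is nonnegative, and so $f_S\ge\delta_S$.

For a monomial $x_T:=\prod_{j\in T}x_j$, independence gives $D_ix_T=x_T$ if $i\in T\subseteq\mathcal F^i$, and $D_ix_T=0$ otherwise. The first case forces $i=\max T$, so it occurs for at most one $i$. Consequently $x_T-\sum_iD_ix_T$ is balanced.

Summing over $T\subseteq S$ shows that
$$\delta_S-\sum_iD_i\delta_S=\delta_S-\sum_{i\in S}x_i\,\delta_{S\cap\mathcal P^i}$$
is balanced. By induction, so is $f_S$.

Finally,
$$\mathbb Ef_S=1+(m-1)\sum_{i\in S}\mathbb Ef_{S\cap\mathcal P^i}.$$
The numbers $Z_{G[S]}(m-1)$ satisfy the same recursion, because a clique of $S$ with largest element $i$ consists of $i$ and a clique of $S\cap\mathcal P^i$. □

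### B.2 Lemma 3

**Lemma 3** (Stacking)**.** Let $\psi$ be a one-step reward with maximum 1 such that $\Phi^k\le r$ for every schedule and every $k$. Then there is an $H$-step game such that $\Phi^k(s_0)\le r^H\Phi^*(s_0)$ for every schedule and every $k$.

*Proof.* Use states $\sigma_1=s_0,\sigma_2,\dots,\sigma_H$ and an absorbing state with zero reward. At $\sigma_\ell$ with $\ell<H$, the reward is zero. The game then moves to $\sigma_{\ell+1}$ with probability $\psi(a)$ and is absorbed otherwise. At $\sigma_H$, the reward is $\psi(a)$ and the game is absorbed.

We have $Q^\pi(\sigma_\ell,a)=c_\ell^\pi\psi(a)$ for scalars $c_\ell^\pi\ge0$. The policy at $\sigma_\ell$ therefore follows BN-NPG for $\psi$ with schedule $\eta_i^kc_\ell^{\pi^k}$. Hence
$$\Phi^k(s_0)=\gamma^{H-1}\prod_\ell\mathbb E_{\pi^k(\cdot|\sigma_\ell)}\psi\le\gamma^{H-1}r^H,$$
while $\Phi^*(s_0)=\gamma^{H-1}$. □

### B.3 Proof of Theorem 1

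*Proof.* With a balanced reward, (1) adds the same amount to all logits in a row, so the policy remains uniform. By Lemma 2, the reward $f_{[n]}/\max f_{[n]}$ is balanced and has mean at most $Z_G(m-1)/m^n$.

For the coloring bound, fix a proper coloring with $\chi$ colors. Let $\psi(a)=1$ if all agents of the same color choose the same action, and let $\psi(a)=0$ otherwise. Its mean is $m^{\chi-n}$. Cyclically shifting the actions of the color class of $i$ preserves $\psi$ and the uniform distribution. It also fixes $a_{\mathcal P^i}$ and shifts $a_i$. Thus $\psi$ is balanced.

Apply Lemma 3 to whichever reward has the smaller mean, and then use (2). In the resulting game every $Q^0(s,\cdot)$ is a multiple of a balanced function, so all advantages vanish. □

### B.4 Lemma 4

For the rest of Appendix B, assume $m>32n^3$, so that $M\ge1$. We use $h(T(a))$ as the reward and absorb the factor $M^{\omega-n}$ into the step sizes. Adding one element to $T$ raises $d(T)$ by 0 or 1. In particular, the reward $\phi$ in (3) lies in $[0,1]$.

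Call a full-support policy *$\zeta$-sparse* if $\pi(a)\le\zeta\pi(a')$ whenever $a'$ is obtained from $a$ by replacing one zero with a nonzero action.

**Lemma 4** (Hidden zeros contribute little)**.** Let $\pi$ be $\zeta$-sparse with $\zeta\le2$. For any $F\subseteq[n]$ and any $a_F$ with zero set $B$,
$$\big|\mathbb E_\pi[h(T(a))\mid a_F]-h(B)\big|\le\frac{\zeta M^{d(B)}}{16n^2}.$$

*Proof.* Fix $Y\subseteq[n]\setminus F$. Each extension $a$ of $a_F$ with zero set $B\cup Y$ gives $(m-1)^{|Y|}$ extensions with zero set $B$, obtained by replacing the zeros in $Y$. Each of these has probability at least $\zeta^{-|Y|}\pi(a)$, and different $a$ give disjoint collections. Hence
$$\Pr\big(T(a)=B\cup Y\mid a_F\big)\le\big(\zeta/(m-1)\big)^{|Y|}.$$

Both $h(B)$ and $h(B\cup Y)$ lie in $[0,M^{d(B)+|Y|}]$. Put $y:=\zeta M/(m-1)=\zeta/(32n^3)$. Summing over nonempty $Y$ bounds the error by
$$M^{d(B)}\big((1+y)^n-1\big)\le2nyM^{d(B)}.\qquad\square$$

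### B.5 Lemma 5

Call logits *regular with gap $g\ge0$* if they have the form
$$\theta_i(a_{\mathcal F^i})=c_i(a_{\mathcal P^i})-g_i\big(T(a)\cap\mathcal P^i\big)\mathbb 1[a_i=0],$$
where $g\le g_i(B)\le g_i(B')$ whenever $B\subseteq B'\subseteq\mathcal P^i$.

**Lemma 5** (Regularity is preserved)**.** Regular logits with gap $g$ define a $2e^{-g}$-sparse policy. They remain regular after an update with step sizes $\eta_i\ge0$, with gap $g+\min_i\eta_i/(4n^2)$.

*Proof.* In a row with zero set $B$, action zero has probability $e^{-g_i(B)}/(m-1+e^{-g_i(B)})$, which is nonincreasing in $B$. Every other action has probability in $[1/m,1/(m-1)]$.

Let $a'$ replace the zero of agent $v$, and compare the factors of $\pi(a)$ with those of $\pi(a')$.

- The ratio for $v$ is at most $e^{-g}$.
- The ratio for a child of $v$ that plays zero is at most 1.
- The ratio for any other child of $v$ is at most $m/(m-1)$.

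All other factors agree. Since $(m/(m-1))^n\le2$, the policy is $2e^{-g}$-sparse.

The policy and the reward are invariant under permutations of each agent's nonzero actions. Thus $Q(a_{\mathcal F^i})$ depends only on the zero set of $a_{\mathcal F^i}$. The update adds $\eta_i\Delta_i(B)$ to $g_i(B)$, where $\Delta_i(B)$ is the value of a nonzero action minus the value of zero.

For $B\subseteq\mathcal P^i$ we have $d(B\cup\{i\})=d(B)$, so
$$h(B)-h(B\cup\{i\})=M^{d(B)}\,\frac{2|B|+1}{2n^2}.\tag{4}$$
Applying Lemma 4 with $\zeta=2$ to both action values gives
$$M^{d(B)}\,\frac{4|B|+1}{4n^2}\le\Delta_i(B)\le M^{d(B)}\,\frac{4|B|+3}{4n^2}.$$
Thus $\Delta_i(B)\ge1/(4n^2)$. If $B\subsetneq B'$, the lower bound for $B'$ exceeds the upper bound for $B$. The new logits are therefore regular with the stated gap. □

### B.6 Proof of Theorem 2

*Proof.* The initial logits are regular with gap zero, so all iterates are regular by Lemma 5. Lemma 4 with $F=\emptyset$ gives $\Phi^k\le1+1/(8n^2)$. Also, $\Phi^*\ge h([n])=M^{n-\omega}/2$. This proves the first claim, with strict inequality.

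Now fix a constant step size $\eta>0$. Let $\bar h$ be the logit table $\bar h_i(a_{\mathcal F^i}):=h(T(a)\cap\mathcal F^i)$, and let $\epsilon:=1/(32n^3)$. By (4), $t\bar h$ is regular with gap $t/(2n^2)$.

Suppose $\|\theta-t\bar h\|_\infty\le\epsilon t$. Each local probability under $\theta$ is then within a factor $e^{2\epsilon t}$ of its value under $t\bar h$. Hence $\pi_\theta$ is $\zeta$-sparse with
$$\zeta=2e^{-t/(2n^2)+4n\epsilon t}=2e^{-3t/(8n^2)}.$$
By Lemma 4, there is $t_0$ such that, for all $t\ge t_0$, all such $\theta$, and all rewards $h'$ within $\epsilon/2$ of $h\circ T$,
$$\big|\mathbb E_{\pi_\theta}[h'\mid a_F]-h(T(a)\cap F)\big|\le\epsilon\qquad\text{for all }F\text{ and }a_F.\tag{5}$$
For any such reward, (1) and (5) show that the condition
$$\|\theta^k-\eta k\bar h\|_\infty\le\epsilon\eta k\tag{6}$$
passes from $k$ to $k+1$ once $\eta k\ge t_0$.

On the unperturbed trajectory, $\theta^k$ is regular with gap $\eta k/(4n^2)$. Lemmas 4 and 5 give $Q^k\to\bar h$, and hence $\theta^k/(\eta k)\to\bar h$. Thus (6) holds strictly at some $k_0\ge t_0/\eta$.

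The iterates up to $k_0$ and the optimal value depend continuously on the reward and on $\theta^0$. In a small enough neighborhood, the claimed inequality therefore holds for $k<k_0$, and (6) holds at $k_0$. Then (6) holds for all $k\ge k_0$, and (5) gives $\Phi^k\le1+\epsilon$. Since $\Phi^*\ge(1-\epsilon)M^{n-\omega}/2$ and $2(1+\epsilon)/(1-\epsilon)<3$, the claim follows. □

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 1

*Proof.* Fix $s$, and take expectations under $\pi^k(\cdot|s)$. Put
$$f:=Q^k(s,a),\qquad A_i:=Q^k(s,a_{\mathcal F^i})-Q^k(s,a_{\mathcal P^i}),\qquad N_i:=\mathbb E[e^{\eta A_i}\mid a_{\mathcal P^i}].$$
We have $0\le f\le1/(1-\gamma)$, $|\eta A_i|\le1$ and $\mathbb E[A_i|a_{\mathcal P^i}]=0$. Jensen's inequality and the bound $e^z\le1+z+z^2$ on $[-1,1]$ give
$$0\le\ln N_i\le\eta^2\,\mathbb E[A_i^2|a_{\mathcal P^i}].$$
Conditioning on $a_{\mathcal F^i}$ gives $\mathbb E[fA_i]=\mathbb E[A_i^2]$.

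The update is $\pi^{k+1}=\pi^ke^g$ with $g=\sum_i(\eta A_i-\ln N_i)$. Since $f\ge0$,
$$\mathbb E_{\pi^{k+1}}f-\mathbb Ef=\mathbb E[f(e^g-1)]\ge\mathbb E[fg]\ge\eta\Big(1-\frac\eta{1-\gamma}\Big)\sum_i\mathbb E[A_i^2]\ge0.$$
This holds at every state, so the policy improvement theorem gives the result. □

### C.2 Lemma 6

**Lemma 6** (Change in log-probability)**.** If $\eta Q^k(s,a)\le\epsilon\le1$ for all $a$, then
$$\ln\frac{\pi_i^{k+1}(a_i|s,a_{\mathcal P^i})}{\pi_i^k(a_i|s,a_{\mathcal P^i})}\ge\eta Q^k(s,a_{\mathcal F^i})-(1+\epsilon)\,\eta Q^k(s,a_{\mathcal P^i}).$$

*Proof.* The left side equals $\eta Q^k(s,a_{\mathcal F^i})-\ln\mathbb E[e^{\eta Q^k(s,a_{\mathcal F^i})}|a_{\mathcal P^i}]$. Use $e^z\le1+(1+\epsilon)z$ on $[0,\epsilon]$, followed by $\ln(1+y)\le y$. □

### C.3 Lemma 7

**Lemma 7** (Low value bounds every action value)**.** Under the conditions of Theorem 3, suppose $\eta\sum_{k<t}\Phi^k(s)\le2/n$. Then every joint action $a$ satisfies
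$$\eta\sum_{k<t}Q^k(s,a)\le101\,n\,m^{n-\omega}\ln m.$$

*Proof.* Let $\epsilon:=\eta/(1-\gamma)\le1/(5n^2\ln m)\le1/n$. Fix $\tau\le t$ and a subteam $C=\{i_1<\dots<i_c\}$. Put
$$X_j:=\eta\sum_{k<\tau}Q^k(s,a_{i_1},\dots,a_{i_j}),$$
so that $X_j\ge0$ and $X_0\le2/n\le1$. Summing Lemma 6 over $k<\tau$ gives
$$0\ge\ln\pi_{i_j}^\tau(a_{i_j}|s,a_{\mathcal P^{i_j}})\ge-\ln m+X_j-(1+\epsilon)X_{j-1}.\tag{7}$$
By induction on $j$,
$$X_j\le(1+\epsilon)^j(1+j\ln m)\le e(1+n\ln m)\le5n\ln m.\tag{8}$$
Summing (7) over $j$ and using (8) gives
$$\ln\pi^\tau(a_C|s)\ge-c\ln m-X_0-\epsilon\sum_{j<c}X_j\ge-c\ln m-\frac{2+c}n.$$

Let $C^*$ be a largest subteam. There are at most $n$ other subteams, they contain $n-\omega$ agents in total, and all subteams act independently. The other subteams therefore play their part of $a$ with probability at least $e^{-3}m^{\omega-n}$ at every iteration up to $t$. Since action values are nonnegative,
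$$Q^k(s,a_{C^*})\ge e^{-3}m^{\omega-n}Q^k(s,a)\qquad\text{for }k<t.$$
Sum over $k<t$, apply (8) with $C=C^*$ and $\tau=t$, and use $5e^3<101$. □

### C.4 Proof of Theorem 3

*Proof.* Define $W_0:=0$ and
$$W_{\ell+1}(s):=\beta\max_a\Big[\phi(s,a)+\gamma\sum_{s'}P(s'|s,a)W_\ell(s')\Big].$$
This is value iteration with reward $\beta\phi$ and discount $\beta\gamma$, so $W_\ell$ converges to the maximum in the theorem. It suffices to prove, by induction on $\ell$, that
$$\Phi^K(s)\ge W_\ell(s)-\frac1{n\eta K}\qquad\text{for all }s\text{ and all }K\ge1.\tag{9}$$
The case $\ell=0$ is immediate.

Assume (9) for $\ell$ and fix $s$. Let $a$ attain the maximum defining $W_{\ell+1}(s)$, and let $q\le1/(1-\gamma)$ be the value of the bracket. Suppose, for a contradiction, that $\Phi^K(s)<\beta q-1/(n\eta K)$. Since $\Phi^K(s)\ge0$, we have $q>0$ and
$$t:=\Big\lceil\frac1{n\eta\beta q}\Big\rceil\le K.$$
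Also $n\eta q\le1$, so $t\ge1/\beta$. By Lemma 1,
$$\eta\sum_{k<t}\Phi^k(s)\le\eta t\beta q\le\frac1n+\eta\beta q\le\frac2n.$$
Thus Lemma 7 applies.

For $t/2\le k<t$, the induction hypothesis at the successor states gives
$$Q^k(s,a)\ge q-\frac2{n\eta t}\ge(1-2\beta)q.$$
There are at least $(t-1)/2\ge(1-\beta)t/2$ such $k$. Therefore
$$\eta\sum_{k<t}Q^k(s,a)\ge\frac{(1-3\beta)\eta tq}2\ge\frac{1-3\beta}{2n\beta}=125(1-3\beta)\,n\,m^{n-\omega}\ln m.$$
Since $\beta<1/100$, this contradicts Lemma 7 and proves (9).

In an $H$-step game, every nonzero reward has weight $\beta^{t+1}\ge\beta^H$. This gives the last claim. □

### C.5 Proof of Proposition 1

*Proof.* Let $b_C$ maximize $\mathbb E_{\rm unif}[\phi|a_C]$, and put $V_j:=Q^{c-j}(b_{i_1},\dots,b_{i_j})$. Then $V_0=\Phi^c$. Also $V_c$ equals this maximum, which is at least $m^{c-n}\Phi^*$ because $\phi\ge0$.

Consider the update of $i=i_j$. It changes neither the law of $a_{\mathcal P^i}$ nor the values $Q(a_{\mathcal F^i})$. Each row of agent $i$ changes from uniform to the softmax of $\tau Q$. The entropy of a row is at most $\ln m$, so
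$$\sum_{a_i}\pi_i^{\rm new}(a_i|a_{\mathcal P^i})\,Q(a_{\mathcal P^i},a_i)\ge Q(a_{\mathcal P^i},b_i)-\frac{\ln m}\tau.$$

The agents $i_1,\dots,i_{j-1}$ belong to $\mathcal P^i$. Average over $a_{\mathcal P^i}$, conditioned on these agents playing $b$. The left side becomes $V_{j-1}$. Before the update, $a_i$ is independent of $a_{\mathcal P^i}$, so the right side becomes $V_j-(\ln m)/\tau$. Summing over $j$ completes the proof. □

### C.6 Proof of Theorem 4

*Proof.* **Upper bound.** Greedy coloring in topological order uses at most $\kappa+1$ colors. Apply Theorem 1.

**Lower bound for every DAG.** This argument also covers a single agent. Let $a^*$ be optimal and put $p_i^k:=\pi_i^k(a_i^*|a^*_{\mathcal P^i})$. By Lemma 1, $\Phi^k$ increases to a limit $v$. Suppose that
$$\Delta:=m^{1-n}\Phi^*-(1+\eta)v>0.$$
Assume $p_j^k\ge1/m$ for all $j$, as holds at $k=0$. With $w:=\pi^k(a^*_{\mathcal P^i})\le1$, nonnegativity gives
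$$wQ^k(a^*_{\mathcal P^i})\le v,\qquad wQ^k(a^*_{\mathcal F^i})\ge\Phi^*\prod_{j\ne i}p_j^k\ge m^{1-n}\Phi^*.$$
Lemma 6 with $\epsilon=\eta$ yields $\ln p_i^{k+1}-\ln p_i^k\ge\eta\Delta/w\ge\eta\Delta$ for every $i$. By induction $p_i^k\to\infty$, which is impossible. Hence $v\ge m^{1-n}\Phi^*/(1+\eta)$.

**Leader DAG.** Fix $j\le\kappa$ and actions $b$ of agents $1,\dots,j$. Every later agent sees $b$. The rows that extend $b$ therefore evolve as BN-NPG for the reward $\phi(b,\cdot)$ on the remaining agents. By Lemma 1, $Q^k(b)$ has a limit $q(b)$. The previous paragraph, applied to the last $n-\kappa$ agents, gives
$$q(a_1^*,\dots,a_\kappa^*)\ge\frac{m^{\kappa+1-n}\Phi^*}{1+\eta}.$$
For $j<\kappa$, the logits of agent $j+1$ in row $b$ are $\eta k\,(q(b,a_{j+1})+o(1))$. This row concentrates on the maximizers of $q(b,\cdot)$, so $q(b)=\max_{a_{j+1}}q(b,a_{j+1})$. Iterating gives $\lim_k\Phi^k\ge q(a_1^*,\dots,a_\kappa^*)$. □

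## D Proof for Additional Edges

### D.1 Proof of Theorem 5

*Proof.* The bound for $G_0$ follows from Theorem 3. For $G_1$, let $C:=\{1,\dots,\omega\}$, $U:=\{\omega+1,\dots,n-1\}$ and $r:=\omega+1$. Put
$$\mu:=\frac2{m-1}\le\frac12,\qquad c_1:=3\mu^\omega,\qquad c_2:=3c_1\mu^{\omega-2}=9\mu^{n-2},$$
and define
$$\phi(a):=\mathbb 1[a=0]+c_1\mathbb 1[a_U=0,\ a_n\ne0]+c_2\mathbb 1[a_r\ne0].$$
The three events are disjoint and $c_1,c_2<1$, so $\Phi^*=1$.

Consider the row of agent $i$ in which all its parents play zero. Its nonzero actions have equal logits by symmetry. Let $y_i^k$ be the logit of zero minus this common logit, and let $p_i^k$ be the probability of zero. Then $p_i^k\le\mu e^{y_i^k}/2$ and $y_i^{k+1}=y_i^k+\eta J_i^k$. Omitting the index $k$,
$$\begin{aligned}
J_i&\le p_n\prod_{u\in U}p_u&&(i\in C),\\
J_n&=\prod_{i\in C}p_i-c_1,\\
J_u&=\Big(\prod_{v\in U\setminus\{u\}}p_v\Big)\Big(p_n\prod_{i\in C}p_i+(1-p_n)c_1\Big)-c_2\mathbb 1[u=r]&&(u\in U).
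\end{aligned}$$

We claim that, for all $k$,
$$y_i^k\le\tfrac12\ \text{ for all }i,\qquad y_n^k\le-\eta kc_1/2,\qquad y_r^k\le-\eta kc_2/2.\tag{10}$$
This holds at $k=0$. Whenever it holds, every $p_i^k\le\mu$, and so
$$J_n^k\le\mu^\omega-c_1\le-c_1/2,\qquad J_r^k\le\mu^{\omega-2}c_1-c_2\le-c_2/2.$$
These inequalities carry the last two bounds in (10) to $k+1$.

For the remaining agents, (10) gives
$$J_i^k\le\frac{c_1}6e^{-\eta kc_1/2}\quad(i\in C),\qquad J_u^k\le\frac{c_2}6e^{-\eta kc_2/2}\quad(u\in U\setminus\{r\}).$$
For $0<\eta c\le1$, we have $\sum_{k\ge0}\eta c\,e^{-\eta kc/2}\le\eta c+2\le3$. If (10) holds up to iteration $k$, each of these logit differences is therefore at most $3/6$ at iteration $k+1$. This proves (10) by induction.

In particular, $p_r^k\to0$. The first two terms of $\phi$ require $a_r=0$, so $\Phi^k\to c_2=9\,(2/(m-1))^{n-2}$. □
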